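\documentclass[a4paper,oneside,12pt]{article}
\usepackage{amsmath,amssymb,bm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\X}{\bm X}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\uu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\w}{\bm w}
\newcommand{\C}{\bm C}
\newcommand{\F}{\bm F}
\newcommand{\U}{\bm U}
\newcommand{\bb}{\bm\beta}
\newcommand{\hb}{\hat{\bm\beta}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\ \ }
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\large Forecasting with Many Short-Memory Linear Processes at the I.I.D.\ Rate:\\
A Folded-Convex Penalized Regression Approach}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
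Large macroeconomic regressions contain common factors and many lags of each series. We ask how much this dependence costs a sparse forecast. Let the target and the $p$ predictors have variance at most one and be linear in independent innovations that are Gaussian or, more generally, have bounded Stein kernels. Let the autocovariance matrix of each series, taken alone, have eigenvalues at most $M$. The dependence between series is otherwise unrestricted. A slightly convex modification of the Lasso then satisfies an oracle inequality with leading constant one. If the best linear predictor has $s$ nonzero coefficients and the population covariance matrix has eigenvalues bounded away from zero, the excess risk from $T$ observations is $O(Ms\log(pT)/T)$. This rate is minimax for $p\ge\max(T,s^2)$, and it holds without any condition linking $s$ to $T$. Under stationarity, an $h$-step ahead forecast averaged over estimation windows obeys the same bound. The proof combines a second-order Stein identity with the stability of the estimator. Restricted eigenvalue conditions can fail in this class: we construct stationary Gaussian models in which $s\log p/T\to0$, yet the sample restricted eigenvalue tends to zero and the global SCAD and MCP minimizers, with tuning parameters of the usual order, are inconsistent.
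\end{abstract}

\section{Introduction}

A forecaster who applies a penalized regression to a macroeconomic panel works with predictors that are strongly tied to one another. The series share a few pervasive factors, and each enters with many lags. Uematsu and Tanaka (2017), for example, nowcast U.S.\ GDP from an unrestricted mixed-frequency (MIDAS) regression with more than 1000 columns built from 117 monthly series. They asked whether the oracle inequality known for independent data survives in time series, and at what cost. Their answer covers Gaussian designs whose covariance separates into a temporal and a cross-sectional part, and it loses a factor $\log(pT)$ in the estimation error. Separability excludes even two consecutive lags of one white noise, which are uncorrelated at equal dates and identical one period apart.

Factors and lags remain costly in the wider literature. Basu and Michailidis (2015) obtain the i.i.d.\ rate when the spectral density {\it matrix} of the predictors has bounded eigenvalues. With a pervasive factor, or with $s$ lags of one series, the relevant eigenvalue is of order $s$. The bounds of Babii et al.\ (2022) do allow such designs, but they need $T\gtrsim s^2\log p$, whereas $T\gtrsim s\log p$ suffices for independent Gaussian data. These analyses first show that the sample Gram matrix has a restricted eigenvalue bounded away from zero, and then argue as for a fixed design.

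We show that, for standardized linear processes with Gaussian or similarly light-tailed innovations, dependence between series costs nothing beyond its effect on the population covariance matrix. The only measure of memory that enters is that of each series by itself. The estimator is a convex program whose penalty lies between $\lambda\|\bb\|_1$ and $2\lambda\|\bb\|_1$. Its oracle inequality has the form known for independent data, with no additional logarithm and no requirement relating the sparsity to the sample size. Feedback from the target to future predictors, serially correlated errors, and misspecification are all permitted. For stationary data we also bound the error of an actual forecast, although the predictors at the forecast date may overlap heavily with those used in estimation.

Our second result shows that the usual route does not lead here. Within the same class there are Gaussian models with $s\log p/T\to0$ and a population covariance bounded from below in which the sample restricted eigenvalue vanishes. The sample then offers a false model that is sparser than the true one and fits almost as well. Global minimization with the SCAD penalty of Fan and Li (2001) or the MCP of Zhang (2010), at the usual tuning, is inconsistent in these models. Our estimator remains consistent.

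Three limits should be stated. The bounds are in units of the variance of the target, so they match the usual $\sigma^2s\log p/T$ when the population $R^2$ stays away from one. Heavy-tailed innovations are not covered. For variable selection at the i.i.d.\ signal strength, we prove that the proportion of errors vanishes; we do not prove exact recovery.

Section \ref{sec2} defines the model and the estimator. Section \ref{sec3} states the two results, Section \ref{sec4} applies the first to MIDAS regressions and factor models, and Section \ref{sec5} concludes. The Appendix contains the proofs and a discussion of related work.

\section{Regression Model}\label{sec2}

We observe $\y=(y_1,\dots,y_T)^\top$ and the $T\times p$ matrix $\X=(x_{tj})$, where $p\ge2$. Its rows are $\x_t^\top$ and its columns are $\X_j$. We also write $x_{t0}=y_t$ and $\X_0=\y$. For a forecast at horizon $h$, the vector $\x_t$ consists of variables known at date $t-h$. Define, for nonrandom $\bb$,
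\[
R(\bb)=T^{-1}\E\|\y-\X\bb\|_2^2,\qquad \bm\Sigma=T^{-1}\E[\X^\top\X],\qquad \gamma=\Lambda_{\min}(\bm\Sigma),
\]
and let $\|\vv\|_\Sigma^2=\vv^\top\bm\Sigma\vv$. If $\bb_0$ minimizes $R$, then $\y=\X\bb_0+\uu$ is the linear projection and $R(\bb)-R(\bb_0)=\|\bb-\bb_0\|_\Sigma^2$. We do not assume that $\x_t^\top\bb_0$ is a conditional mean. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms.

Put $L=\log(1+pT)$ and $\epsilon=1/(pT^{1/2})$. For $v\ge0$, the penalty is
\begin{align}\label{pen}
p_\lambda(v)=\lambda v+\frac{\lambda}{L}\left\{(v+\epsilon)\log\left(1+\frac v\epsilon\right)-v\right\}.
\end{align}
Its first two derivatives are
\[
p_\lambda'(v)=\lambda+\frac\lambda L\log\left(1+\frac v\epsilon\right),\qquad p_\lambda''(v)=\frac{\lambda}{L(v+\epsilon)}.
\]
The estimator $\hb$ is the unique minimizer of
\begin{align}\label{obj}
Q_T(\bb)=(2T)^{-1}\|\y-\X\bb\|_2^2+\sum_{j=1}^pp_\lambda(|\beta_j|)
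\end{align}
over $\{\bb:\|\bb\|_1\le1/\lambda\}$. When $\lambda\ge T^{-1/2}$, we have
\begin{align}\label{slope}
\lambda\le p_\lambda'(v)\le2\lambda\qquad\mbox{for } 0\le v\le1/\lambda.
\end{align}
The penalty thus has the same kink at zero as the Lasso, and a slope of the same order everywhere. It bends upward, while the SCAD and MCP bend downward, so we call it {\it folded-convex}.

\section{Two Theoretical Results}\label{sec3}

We work under two assumptions.

\begin{ass}\label{a1}\rm
For all $t$ and $0\le j\le p$, $x_{tj}=\sum_{i\ge1}c_{tji}z_i$ with nonrandom square-summable coefficients. The $z_i$ are independent with mean zero, variance one, and densities $f_i$ that satisfy, for a constant $K\ge1$,
\[
\int_v^\infty wf_i(w)\,dw\le Kf_i(v)\quad\mbox{for almost every }v.
\]
\end{ass}

\begin{ass}\label{a2}\rm
For all $t$ and $0\le j\le p$, we have $\E x_{tj}^2\le1$ and $\Lambda_{\max}(\E[\X_j\X_j^\top])\le M$, where $M\ge1$.
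\end{ass}

\noindent
The ratio $\tau_i(v)=f_i(v)^{-1}\int_v^\infty wf_i(w)dw$ is the {\it Stein kernel} of $z_i$. It equals one for the normal law, so Assumption \ref{a1} holds with $K=1$ for every centered Gaussian array. The kernel is also bounded for the uniform law and for finite normal mixtures. Assumption \ref{a2} concerns one series at a time. A stationary series with unit variance satisfies it when its own spectral density is at most $M/(2\pi)$. The bound $M$ may depend on $T$. No mixing condition is imposed on the vector $\x_t$, and the largest eigenvalue of $\bm\Sigma$ is not restricted.

\subsection{Oracle inequality}

\subsubsection{General result}

With the convention $\lambda^2/0=\infty$, let
\[
\rho_\lambda(\bb)=\sum_{j=1}^p\min\left(\frac{\lambda^2}\gamma,\ \lambda|\beta_j|\right),\qquad
\mathcal B_\lambda=\inf_{\bb\in\mathbb R^p}\left\{R(\bb)+53\rho_\lambda(\bb)\right\}+4\lambda^2 .
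\]

\begin{thm}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold. There is a constant $c_0$, depending only on $K$, such that
\begin{align}\label{lam}
c_0(ML/T)^{1/2}\le\lambda\le1
\end{align}
implies $\E R(\hb)\le\mathcal B_\lambda$.
\end{thm}

\noindent
Each large coefficient of the comparison vector is charged a multiple of $\lambda^2/\gamma$, and each small one a multiple of $\lambda|\beta_j|$. The bound therefore adapts to exact or approximate sparsity. It remains valid for singular $\bm\Sigma$, where it gives the rate $\lambda\|\bb\|_1$. For a sparse projection it reads as follows.

\begin{cor}\label{c1}
Under the conditions of Theorem \ref{t1}, suppose that $\gamma>0$ and that $\bb_0$ has support $A$ of size $s\ge1$. Then:
\begin{itemize}
\item[(a)] (Excess risk) $\E R(\hb)-R(\bb_0)\le57s\lambda^2/\gamma$.
\item[(b)] (Estimation) $\E\|\hb-\bb_0\|_2^2\le57s\lambda^2/\gamma^2$ and $\E\|\hb-\bb_0\|_1\le38s\lambda/\gamma$.
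\item[(c)] (Selection) If $\min_{j\in A}|\beta_{0j}|\ge2\vartheta>0$, then $\hat A=\{j:|\hat\beta_j|>\vartheta\}$ satisfies $\E|\hat A\triangle A|/s\le57\lambda^2/(\gamma\vartheta)^2$.
\end{itemize}
\end{cor}

At the smallest $\lambda$ in (\ref{lam}), the excess risk is of order $Ms\log(pT)/(\gamma T)$. If the range (\ref{lam}) is empty, the zero forecast already attains this order. Suppose that $K$, $M$, and $\gamma$ are fixed and $p\ge T$. The estimator is then consistent whenever $s\log p/T\to0$. With a suitable threshold, the proportion of selection errors vanishes whenever the nonzero coefficients are of larger order than $(\log p/T)^{1/2}$. If $\log p\asymp T^\delta$ and $s\asymp T^{\delta_0}$, consistency holds for $\delta+\delta_0<1$. The corresponding condition of Uematsu and Tanaka (2017) for separable designs is $3\delta+\delta_0<1$.

The standard lower bound for independent data shows that the dependence on $M$, $s$, $p$, and $T$ cannot be improved when $p\ge\max(T,s^2)$.

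\begin{prop}\label{plow}
There are absolute constants $c,p_0>0$ with the following property. Let $p\ge\max(p_0,s^2)$ and let $M$ be an integer dividing $T$. For every estimator $\tilde{\bb}$, there is a Gaussian model satisfying Assumption \ref{a2}, with $\gamma=1$ and $\|\bb_0\|_0=s$, in which
\[
\E R(\tilde{\bb})-R(\bb_0)\ge c\min(1,Ms\log p/T).
\]
\end{prop}

\subsubsection{Out-of-sample forecasts}

The quantity $R(\hb)$ is the loss on an independent copy of the data. A real forecast is made on the same trajectory. When the lags are long, most entries of the new predictor vector have already been used in estimation, so a separate statement is needed.

Suppose that $2T$ observations are available. Let $\hb^{(k)}$ be the estimator computed from dates $k+1,\dots,k+T$, so that $\hb=\hb^{(0)}$, and define
\[
\hat y_{2T+h}=\frac1T\sum_{k=1}^T\x_{2T+h}^\top\hb^{(k)}.
\]

\begin{thm}\label{t2}
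Let $\{(y_t,\x_t)\}$ be strictly stationary, and let Assumptions \ref{a1} and \ref{a2} and condition (\ref{lam}) hold. For every $h\ge1$:
\begin{itemize}
\item[(a)] (Evaluation period) $T^{-1}\sum_{t=T+h}^{2T+h-1}\E(y_t-\x_t^\top\hb)^2\le\mathcal B_\lambda$.
\item[(b)] (Single date) $\E(y_{2T+h}-\hat y_{2T+h})^2\le\mathcal B_\lambda$.
\end{itemize}
\end{thm}

\noindent
No gap between the estimation and evaluation periods is required.

\subsubsection{Why is no sample eigenvalue condition needed?}\label{why}

A restricted eigenvalue condition compares sample and population variances in all nearly sparse directions. We compare them only in the direction of the estimation error. That direction is random, so we measure how sensitive it is to the innovations.

It is enough to consider finitely many innovations $\z=(z_1,\dots,z_q)^\top$; see Appendix \ref{app1}. Then $\X_j=\C_j\z$ for nonrandom $T\times q$ matrices $\C_j$. Writing $\C(\vv)=\sum_{j=1}^pv_j\C_j$, we have
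\begin{align}\label{rep}
\|\C_j\|^2\le M,\qquad \X\vv=\C(\vv)\z,\qquad \|\C(\vv)\|_F^2=T\|\vv\|_\Sigma^2 .
\end{align}
Call a function $\vv:\mathbb R^q\to\mathbb R^p$ {\it regular} if it is bounded and locally Lipschitz, with a gradient of at most linear growth. Its {\it sensitivity} is $S(\vv)=\sum_{j=1}^p\|\nabla v_j(\z)\|_2$.

\begin{prop}\label{pstein}
Under Assumptions \ref{a1} and \ref{a2}, every regular $\vv=\vv(\z)$ satisfies
\[
\left|\left(\E\|\X\vv\|_2^2\right)^{1/2}-\left(T\,\E\|\vv\|_\Sigma^2\right)^{1/2}\right|\le4K\left(M\,\E S(\vv)^2\right)^{1/2}.
\]
\end{prop}

\begin{prop}\label{pstab}
Under Assumptions \ref{a1} and \ref{a2}, $\hb$ is regular. For a nonrandom $\bb$, put $\U=\C_0-\C(\bb)$ and
\[
D=\frac{L}{T\lambda}\left(\|\hb\|_1+T^{-1/2}\right),\qquad W=M^{1/2}\|\y\|_2+\max_{1\le j\le p}\|\U^\top\X_j\|_2.
\]
Then $S(\hb)^2\le(DT/2)\|\hb-\bb\|_\Sigma^2+D^2W^2$ almost surely.
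\end{prop}

\noindent
Proposition \ref{pstein} contains no logarithm and no dimension. Proposition \ref{pstab} comes from the curvature of (\ref{pen}). Under (\ref{lam}) we have $MD\le2/c_0^2$. The gap between the sample and population variances of $\hb-\bb$ is therefore a small fraction of the population variance, plus a remainder of the right order.

\subsection{Failure of the eigenvalue condition and of concave penalties}

In the next theorem, $A$ is the support of $\bb_0$ and $B$ is its complement. The parameter $a$ is the usual one of the SCAD ($a>2$) and the MCP ($a\ge1$): both penalties are constant on $[a\lambda,\infty)$.

\begin{thm}\label{t3}
Fix $c>0$ and $a\ge1$, and let $p=p_T$ satisfy $T^3\le p\le\exp(T^{1/3})$. For all large $T$ there is a stationary Gaussian model $y_t=\x_t^\top\bb_0+u_t$, with i.i.d.\ errors independent of the predictors, such that every series has spectral density at most $1/(2\pi)$, $\gamma\ge1/8$, and
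\[
s\log p/T\asymp(\log T)^{-1/5}\to0 .
\]
In these models the following hold with probability tending to one.
\begin{itemize}
\item[(a)] (Eigenvalue condition) Some $\vv\ne\bm0$ with $\|\vv\|_0\le2s$ and $\|\vv_B\|_1\le\|\vv_A\|_1$ satisfies
\[
T^{-1}\|\X\vv\|_2^2\le(\log T)^{-1/4}\|\vv_A\|_1^2/s\le(\log T)^{-1/4}\|\vv\|_2^2.
\]
\item[(b)] (Inconsistency) Replace the penalty in (\ref{obj}) by the SCAD, the MCP, or $(\lambda^2/2)1\{v\ne0\}$. For every $\lambda$ with $c(\log p/T)^{1/2}\le\lambda\le(2a)^{-1}s^{-1/2}$, every global minimizer $\tilde{\bb}$ satisfies
\[
\|\tilde{\bb}-\bb_0\|_2^2\ge1/16,\qquad R(\tilde{\bb})-R(\bb_0)\ge1/128 .
\]
The minimum may be taken over $\mathbb R^p$ or over $\{\|\bb\|_0\le k\}$ for any $k\ge s$.
\end{itemize}
\end{thm}

These models satisfy Assumptions \ref{a1} and \ref{a2} with $K=M=1$, so $\hb$ is consistent by Corollary \ref{c1}. Part (a) says that the sparse eigenvalue, the restricted eigenvalue, and the compatibility constant all tend to zero. They do so faster than $s\log p/T$, so the conventional error bounds diverge. Temporal dependence is the cause: with independent rows of the same law, all three would stay bounded away from zero (Raskutti et al., 2010).

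In the construction, the irrelevant predictors load weakly on many narrow-band cycles. A few cycles happen to be quiet throughout the sample. A combination of irrelevant predictors that loads mainly on those cycles can then replace half of the true model.

Part (b) concerns the estimator used in the proof of Theorem 1 of Uematsu and Tanaka (2017). It does not contradict that theorem, whose sparse eigenvalue assumption fails here. We make no claim about other local minimizers or about the unmodified Lasso.

\section{Examples}\label{sec4}

\subsection{Penalized MIDAS regression}

Take $N$ standardized, jointly stationary high-frequency series that, together with the target, satisfy Assumption \ref{a1}. Let $\bm f(\omega)$ be their spectral density matrix. Let $\x_t$ contain any collection of distinct lags of these series, read off once per low-frequency period.

Each column of $\X$ is a subsample of one series. Its covariance matrix is a principal submatrix of a Toeplitz matrix, so its eigenvalues are at most $2\pi\max_i\sup_\omega f_{ii}(\omega)$. Likewise, $\bm\Sigma$ is a principal submatrix of a block Toeplitz matrix, and
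\[
\gamma\ge2\pi\inf_\omega\Lambda_{\min}(\bm f(\omega)).
\]
Suppose that the first bound is finite, the second is positive, and the standardized target has a bounded spectral density, all uniformly in $N$. With $\ell$ lags per series and $s$ relevant terms, the excess risk is $O(s\log(N\ell T)/T)$. The number of lags may exceed $T$, and the frequency ratio is arbitrary. Uematsu and Tanaka (2017) expected penalized MIDAS regression to be insensitive to a generous choice of $\ell$, and this bound confirms it for the penalty (\ref{pen}). Publication delays are handled by including only the lags released at the forecast date, since correct specification is not required.

\subsection{Factor models and lagged targets}

Let the panel be the sum of a common component and an independent idiosyncratic component whose spectral density matrix is at least $(2\pi)^{-1}\gamma_0\bm I$. Then $\gamma\ge\gamma_0$, whatever the number, strength, and dynamics of the factors. Apart from standardization, the factors affect the rate only through the univariate bound $M$. They need not be estimated. Lags of $y_t$ may be included in $\x_t$, so the results also apply to each equation of a vector autoregression that meets the two assumptions.

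\section{Conclusion}\label{sec5}

For standardized linear processes with bounded Stein kernels and a population covariance bounded from below, sparse forecasting achieves the rate of $T/M$ independent observations. Factors, lags, and feedback add no further cost. This holds even in samples where the restricted eigenvalue condition fails and global folded-concave estimation is inconsistent. We leave open whether the unmodified Lasso satisfies Theorem \ref{t1}, and whether exact support recovery is possible in this generality at the i.i.d.\ sample size and signal strength.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Lemmas for Theorems \ref{t1} and \ref{t2}}\label{app1}

We first reduce to finitely many innovations. Theorem \ref{t1}, Corollary \ref{c1}, and Theorem \ref{t2}(a) involve finitely many variables $x_{tj}$, and the proof of Theorem \ref{t2}(a) uses stationarity only through second moments. Replace the array of tails $\sum_{i>n}c_{tji}z_i$ by an independent Gaussian array with the same covariance. The new data are linear in finitely many innovations, satisfy both assumptions, and have the original second moments. They converge to the original data in mean square as $n\to\infty$. Since $\hb$ is a bounded continuous function of $(\y,\X)$, the bounds on risks and estimation errors pass to the limit. We therefore use (\ref{rep}) from now on, and write $\tau_i=\tau_i(z_i)\in[0,K]$.

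\begin{lem}\label{l1}
Let Assumption \ref{a1} hold, and let $g$ be a $C^1$ function with $g'$ of polynomial growth. Then
\[
\E[z_ig(z_i)]=\E[\tau_ig'(z_i)],\qquad \E\tau_i=1,\qquad {\rm Var}(g(z_i))\le K\,\E g'(z_i)^2 .
\]
Moreover, there is a constant $c_K$ such that, for any nonrandom matrix $\bm H$ of suitable size and any $x>0$, each of the following fails with probability at most $2e^{-x}$:
\begin{align*}
|\z^\top\bm H\z-\tr\bm H|&\le c_K(\|\bm H\|_Fx^{1/2}+\|\bm H\|x),\\
\|\bm H\z\|_2&\le\|\bm H\|_F+c_K\|\bm H\|x^{1/2}.
\end{align*}
\end{lem}

\pf{Proof}
We have $\tau_i(v)f_i(v)=\int_v^\infty wf_i(w)dw=-\int_{-\infty}^vwf_i(w)dw\ge0$. Tonelli's theorem gives $\E z_i^{2k}=(2k-1)\E[\tau_iz_i^{2k-2}]$. By induction, $\E z_i^{2k}\le K^k(2k-1)!!$, so $z_i$ is sub-Gaussian. The first identity now follows from Fubini's theorem, and the second is the case $g(v)=v$. If $z_i'$ is an independent copy and $G(v)=\int_0^vg'(w)^2dw$, the Cauchy--Schwarz inequality yields
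\[
{\rm Var}(g(z_i))\le\tfrac12\E[(z_i-z_i')(G(z_i)-G(z_i'))]=\E[z_iG(z_i)]=\E[\tau_ig'(z_i)^2].
\]
This variance bound is due to Cacoullos (1982). The two tail bounds hold for all independent, centered, unit-variance sub-Gaussian coordinates by Theorems 1.1 and 2.1 of Rudelson and Vershynin (2013). $\square$

\begin{lem}\label{l2}
Let Assumptions \ref{a1} and \ref{a2} and condition (\ref{lam}) hold, with $c_0$ large enough in terms of $K$. Let $R(\bb)\le1$ and $\lambda\|\bb\|_1\le1$. Put
\[
\bm c=T^{-1}\E[\X^\top(\y-\X\bb)],\qquad \bm\xi=T^{-1}\X^\top(\y-\X\bb)-\bm c,\qquad V=W^2/(MT),
\]
where $W$ is defined in Proposition \ref{pstab}. Then
\[
\E(\|\bm\xi\|_\infty/\lambda-1/8)_+\le1/(4T),\qquad \E(V-9)_+\le36/T.
\]
\end{lem}

\pf{Proof}
We have $\|\U\|_F^2=TR(\bb)\le T$ and $\|\U\|\le M^{1/2}(1+\|\bb\|_1)\le2M^{1/2}/\lambda$. Hence each of the matrices $M^{1/2}\C_0,\U^\top\C_1,\dots,\U^\top\C_p$ has Frobenius norm at most $(MT)^{1/2}$ and operator norm at most $2M/\lambda\le2c_0^{-1}(MT/L)^{1/2}$. Also, $T\xi_j=\z^\top\U^\top\C_j\z-\tr(\U^\top\C_j)$.

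Apply Lemma \ref{l1} with $x=Lw$ and $w\ge1$. For large $c_0$, its right-hand sides are at most $c_KT\lambda(w^{1/2}/c_0+2w/c_0^2)\le T\lambda w/8$ and $(3/2)(MTw)^{1/2}$, respectively. Thus
\[
P(\|\bm\xi\|_\infty>\lambda w/8)\le2pe^{-Lw},\qquad P(V>9w)\le4pe^{-Lw}.
\]
Integrate over $w\ge1$, using $L\ge1$ and $pe^{-L}\le1/T$. $\square$

\subsection{Proofs of Propositions \ref{pstein} and \ref{pstab}}

\pf{Proof of Proposition \ref{pstein}}
We may assume that $\vv$ is smooth with bounded derivatives. Indeed, the mollifications of $\vv$ converge pointwise, and their gradients converge almost everywhere under a common bound of linear growth. Since $\z$ has a density and all moments, the inequality passes to the limit.

Let $\F_i\in\mathbb R^T$ be the $i$th column of $\C(\vv(\z))$. Write $\partial_i=\partial/\partial z_i$ and $\delta_i\F=z_i\F-\tau_i\partial_i\F$. Put $\bm g_j=(\tau_i\partial_iv_j)_{i\le q}$ and $S=S(\vv)$, so that $\sum_j\|\bm g_j\|_2\le KS$. Then
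\begin{align}\label{split}
\X\vv=\sum_iz_i\F_i=\sum_i\delta_i\F_i+\sum_j\C_j\bm g_j,\qquad \Big\|\sum_j\C_j\bm g_j\Big\|_2\le KM^{1/2}S.
\end{align}

{\it Step 1.} We claim that
\begin{align}\label{iso}
\E\Big\|\sum_i\delta_i\F_i\Big\|_2^2=\sum_i\E[\tau_i\|\F_i\|_2^2]+\sum_{i,k}\E[\tau_i\tau_k\langle\partial_k\F_i,\partial_i\F_k\rangle].
\end{align}
By Lemma \ref{l1}, $\E\langle\delta_i\F,\bm G\rangle=\E[\tau_i\langle\F,\partial_i\bm G\rangle]$ when $\F$ and $\bm G$ are smooth in $z_i$ with polynomial growth. For $i\ne k$, the operator $\partial_i$ commutes with $\delta_k$, and $\tau_i$ does not depend on $z_k$. Two applications of this formula give
\[
\E\langle\delta_i\F_i,\delta_k\F_k\rangle=\E\langle\tau_i\F_i,\delta_k\partial_i\F_k\rangle=\E[\tau_i\tau_k\langle\partial_k\F_i,\partial_i\F_k\rangle].
\]
For $i=k$, expand the square and use $\E[z_i^2\|\F_i\|_2^2]=\E[\tau_i(\|\F_i\|_2^2+2z_i\langle\F_i,\partial_i\F_i\rangle)]$. This gives $\E\|\delta_i\F_i\|_2^2=\E[\tau_i\|\F_i\|_2^2+\tau_i^2\|\partial_i\F_i\|_2^2]$ and proves (\ref{iso}).

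{\it Step 2.} If $\bm e_i$ is the $i$th unit vector, then $\partial_k\F_i=\sum_j(\partial_kv_j)\C_j\bm e_i$. Summing over $i$ and $k$ first, we obtain
\[
\sum_{i,k}\tau_i\tau_k\langle\partial_k\F_i,\partial_i\F_k\rangle=\sum_{j,l}\langle\C_j\bm g_l,\C_l\bm g_j\rangle .
\]
This is at most $K^2MS^2$ in absolute value. Only the norms of the individual matrices $\C_j$ are used, which is why no joint condition on the series is needed. Let $\Delta=(M\E S^2)^{1/2}$. By (\ref{split}), (\ref{iso}), and $|x^{1/2}-y^{1/2}|\le|x-y|^{1/2}$,
\begin{align}\label{st2}
\Big|(\E\|\X\vv\|_2^2)^{1/2}-\Big(\sum_i\E[\tau_i\|\F_i\|_2^2]\Big)^{1/2}\Big|\le2K\Delta.
\end{align}

{\it Step 3.} It remains to remove the weights $\tau_i$. Let $\bar{\F}_i$ be the conditional mean of $\F_i$ given all innovations except $z_i$. Then $\E[\tau_i\|\bar{\F}_i\|_2^2]=\E\|\bar{\F}_i\|_2^2$. The variance bound of Lemma \ref{l1} and Minkowski's inequality give
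\[
\sum_i\E\|\F_i-\bar{\F}_i\|_2^2\le K\sum_i\E\|\partial_i\F_i\|_2^2\le KM\,\E\sum_i\Big(\sum_j|\partial_iv_j|\Big)^2\le K\Delta^2.
\]
Hence both $(\sum_i\E[\tau_i\|\F_i\|_2^2])^{1/2}$ and $(\sum_i\E\|\F_i\|_2^2)^{1/2}$ lie within $K\Delta$ of $(\sum_i\E\|\bar{\F}_i\|_2^2)^{1/2}$. Since $\sum_i\|\F_i\|_2^2=T\|\vv\|_\Sigma^2$, the result follows from (\ref{st2}). $\square$

\pf{Proof of Proposition \ref{pstab}}
Write $p_\lambda(|v|)=\lambda|v|+\psi(v)$. The function $\psi$ is $C^2$ on $\mathbb R$, with $\psi''(v)=\lambda/\{L(|v|+\epsilon)\}$. Define
\[
\bm G(\bm b,\z)=-\X^\top(\y-\X\bm b)+T(\psi'(b_j))_{j\le p}.
\]
The vector $-\bm G(\hb(\z),\z)$ is a subgradient at $\hb(\z)$ of a convex function that does not depend on $\z$, namely $T\lambda\|\cdot\|_1$ plus the convex indicator of the constraint set. Subgradients are monotone, so
\begin{align}\label{mono}
\langle\bm G(\hb(\z'),\z')-\bm G(\hb(\z),\z),\ \hb(\z')-\hb(\z)\rangle\le0 .
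\end{align}
On the constraint set, $\psi''$ is bounded away from zero and $\bm G$ is quadratic in $\z$ with bounded coefficients. Thus (\ref{mono}) gives $\|\hb(\z')-\hb(\z)\|_2\le C(\|\z\|_2+\|\z'\|_2)\|\z'-\z\|_2$ for some finite $C$. So $\hb$ is regular, and it is differentiable almost everywhere.

At a point of differentiability, let $\bm J$ be the $p\times q$ Jacobian and let $\bm r=\y-\X\hb$. Put $D_j=1/\{T\psi''(\hat\beta_j)\}$, so that $\sum_jD_j=D$. In (\ref{mono}), take $\z'=\z+\eta\bm e_i$, divide by $\eta^2$, let $\eta\to0$, and sum over $i$. Since $\C_0-\C(\hb)=\U-\C(\hb-\bb)$, this yields
\[
\|\X\bm J\|_F^2+\sum_j\frac{\|\nabla\hat\beta_j\|_2^2}{D_j}\le\sum_j(\C_j^\top\bm r+\U^\top\X_j)^\top\nabla\hat\beta_j-\tr\{\C(\hb-\bb)^\top\X\bm J\}.
\]
Write $S=S(\hb)$. The sum on the left is at least $S^2/D$ by the Cauchy--Schwarz inequality. Because $Q_T(\hb)\le Q_T(\bm0)$, we have $\|\bm r\|_2\le\|\y\|_2$, so the sum on the right is at most $WS$. By (\ref{rep}), the trace is at most $\|\X\bm J\|_F^2+(T/4)\|\hb-\bb\|_\Sigma^2$ in absolute value. Therefore
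\[
S^2\le DWS+(DT/4)\|\hb-\bb\|_\Sigma^2,
\]
and $DWS\le(S^2+D^2W^2)/2$ completes the proof. $\square$

\subsection{Proofs of Theorems \ref{t1} and \ref{t2} and related results}

\pf{Proof of Theorem \ref{t1}}
Take $c_0\ge2$, so that $2/T\le\lambda^2$ and (\ref{slope}) holds. Since $R(\bm0)\le1$ and $\rho_\lambda(\bm0)=0$, the infimum in $\mathcal B_\lambda$ may be restricted to $\bb$ with $R(\bb)\le1$ and $\rho\equiv\rho_\lambda(\bb)\le1/9$. Fix such a $\bb$.

In this proof, let $A=\{j:\gamma|\beta_j|>\lambda\}$ and $B=A^c$. Put $\rho_A=\lambda^2|A|/\gamma$, with $\rho_A=0$ if $A$ is empty. Then $\rho=\rho_A+\lambda\|\bb_B\|_1$, and $\lambda\|\w_A\|_1\le\rho_A^{1/2}\|\w\|_\Sigma$ for every $\w$. As $\|\bb\|_\Sigma\le R(\bb)^{1/2}+R(\bm0)^{1/2}\le2$, we get
\begin{align}\label{feas}
\lambda\|\bb\|_1\le2\rho^{1/2}+\rho\le(7/3)\rho^{1/2}<1.
\end{align}
Thus $\bb$ is feasible and Lemma \ref{l2} applies. Set
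\[
\vv=\hb-\bb,\qquad \alpha_1=\lambda\E\|\vv\|_1,\qquad \alpha_2=\E\|\vv\|_\Sigma^2,
\]
and note that $\lambda\|\vv\|_1\le2$.

{\it Step 1.} We compare the sample and population variances of $\vv$. By (\ref{lam}),
\[
MD\le c_0^{-2}(\lambda\|\hb\|_1+\lambda^2)\le2c_0^{-2},\qquad (MD)^2\le3c_0^{-4}(\lambda^2\|\bb\|_1^2+2\lambda\|\vv\|_1+\lambda^4).
\]
Proposition \ref{pstab} gives
\[
\frac MTS(\vv)^2\le\frac{MD}2\|\vv\|_\Sigma^2+(MD)^2V\le c_0^{-2}\|\vv\|_\Sigma^2+9(MD)^2+4c_0^{-4}(V-9)_+ .
\]
Put $\nu=16K^2M\,\E S(\vv)^2/T$. Taking expectations and using Lemma \ref{l2}, we find that for $c_0$ large in terms of $K$,
\[
9\nu\le(\alpha_1+\alpha_2)/8+\lambda^2\|\bb\|_1^2+\lambda^2 .
\]
By Proposition \ref{pstein}, $|T^{-1}\E\|\X\vv\|_2^2-\alpha_2|\le2(\alpha_2\nu)^{1/2}+\nu\le\alpha_2/8+9\nu$. Hence
\begin{align}\label{gap}
\left|T^{-1}\E\|\X\vv\|_2^2-\alpha_2\right|\le\alpha_2/4+\alpha_1/8+\lambda^2\|\bb\|_1^2+\lambda^2.
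\end{align}

{\it Step 2.} The first-order condition for the convex problem (\ref{obj}), tested at $\bb$, gives
\begin{align}\label{basic}
T^{-1}\|\X\vv\|_2^2\le\bm c^\top\vv+\bm\xi^\top\vv+\sum_j\{p_\lambda(|\beta_j|)-p_\lambda(|\hat\beta_j|)\}.
\end{align}
By (\ref{slope}), the last sum is at most
\begin{align*}
2\lambda\|\vv_A\|_1+2\lambda\|\bb_B\|_1-\lambda\|\hb_B\|_1
&\le3\lambda\|\vv_A\|_1+3\lambda\|\bb_B\|_1-\lambda\|\vv\|_1\\
&\le\|\vv\|_\Sigma^2/8+18\rho-\lambda\|\vv\|_1.
\end{align*}
Lemma \ref{l2} and $\lambda\|\vv\|_1\le2$ imply
\begin{align}\label{noise}
\E|\bm\xi^\top\vv|\le\alpha_1/8+1/(2T).
\end{align}
Now $R(\hb)-R(\bb)=\|\vv\|_\Sigma^2-2\bm c^\top\vv$. Take expectations in (\ref{basic}), multiply by two, and insert (\ref{gap}) and (\ref{noise}). The result is
\begin{align}\label{main}
\E R(\hb)+\frac{\alpha_2}4+\frac{3\alpha_1}2\le R(\bb)+36\rho+2\lambda^2\|\bb\|_1^2+2\lambda^2+\frac1T.
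\end{align}
By (\ref{feas}), the right-hand side is at most $R(\bb)+53\rho+4\lambda^2$. $\square$

\pf{Proof of Theorem \ref{t2}}
Keep the notation above. Let $(\tilde{\y},\tilde{\X})$ be the data at dates $T+h,\dots,2T+h-1$, and define $\tilde{\bm\xi}$ from them as in Lemma \ref{l2}. These data are linear in the same vector $\z$. By stationarity, they satisfy Assumption \ref{a2} and have the same $R$, $\bm\Sigma$, and $\bm c$. Proposition \ref{pstein} holds for every regular function, so it applies to $\tilde{\X}$ and $\vv$. Hence (\ref{gap}) holds with $\tilde{\X}$ in place of $\X$. Similarly, (\ref{noise}) holds with $\tilde{\bm\xi}$. It follows that
\begin{align*}
T^{-1}\E\|\tilde{\y}-\tilde{\X}\hb\|_2^2&=R(\bb)-2\E[(\bm c+\tilde{\bm\xi})^\top\vv]+T^{-1}\E\|\tilde{\X}\vv\|_2^2\\
&\le\E R(\hb)+\alpha_2/4+3\alpha_1/8+\lambda^2\|\bb\|_1^2+\lambda^2+1/T\\
&\le R(\bb)+36\rho+3\lambda^2\|\bb\|_1^2+4\lambda^2,
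\end{align*}
where the last line uses (\ref{main}). Since $3\lambda^2\|\bb\|_1^2\le17\rho$ by (\ref{feas}), this proves (a). For (b), Jensen's inequality and a shift of the $k$th term by $k$ periods give
\[
\E(y_{2T+h}-\hat y_{2T+h})^2\le\frac1T\sum_{k=1}^T\E(y_{2T+h-k}-\x_{2T+h-k}^\top\hb)^2,
\]
which is the left-hand side of (a). $\square$

\pf{Proof of Corollary \ref{c1}}
Let $\rho_0=s\lambda^2/\gamma$. We have $\rho_\lambda(\bb_0)\le\rho_0$, and $\lambda^2\le\rho_0$ because $\gamma\le1$. Theorem \ref{t1} gives (a), and hence the $\ell_2$ bound. If $\rho_0\le1/9$, then (\ref{main}) with $\bb=\bb_0$ gives $3\alpha_1/2\le57\rho_0$. Otherwise $\lambda\|\hb-\bb_0\|_1\le1+2\rho_0^{1/2}\le15\rho_0$. This proves the $\ell_1$ bound. Every $j\in\hat A\triangle A$ has $|\hat\beta_j-\beta_{0j}|\ge\vartheta$, so (c) follows from the $\ell_2$ bound. $\square$

\pf{Proof of Proposition \ref{plow}}
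We use the Fano argument of Raskutti et al.\ (2011). Draw $n=T/M$ independent observations with $\x\sim N(\bm0,\bm I_p)$ and independent $N(0,1/2)$ errors, and repeat each one $M$ times. Assumption \ref{a2} holds if $\|\bb_0\|_2^2\le1/2$.

By the sparse Varshamov--Gilbert lemma (Massart, 2007, Lemma 4.10), there are at least $\exp(c's\log p)$ binary vectors with $s$ ones and pairwise Hamming distance at least $s/2$, where $c'>0$ is absolute. Scale them to have squared norm $r=c''\min(1,s\log p/n)$. Their squared distances are at least $r/2$, and the Kullback--Leibler divergences are at most $2nr$. For a small absolute $c''$ and large $p_0$, Fano's inequality bounds the maximal risk from below by a multiple of $r$. $\square$

\subsection{Lemmas for Theorem \ref{t3}}

\begin{lem}\label{l3}
Let $d\ge1$ and $k=\lceil5d^{3/2}\rceil\le T$. Let $\zeta_t$ be a centered stationary Gaussian process with unit variance whose spectral measure is uniform on $|\omega|\le\pi d/(2T)$. Then
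\[
P\Big(T^{-1}\sum_{t=1}^T\zeta_t^2\le\frac1{2d}\Big)\ge\frac12(9d)^{-k/2}.
\]
\end{lem}

\pf{Proof}
Split the dates into $k$ blocks of diameter at most $T/k$. Within a block, $\E(\zeta_t-\zeta_{t'})^2\le(\pi d/(2k))^2\le1/(8d)$. So the mean squared distance from $T^{-1/2}(\zeta_t)_{t\le T}$ to the $k$-dimensional space of blockwise constant vectors is at most $1/(8d)$. The covariance eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of this vector therefore satisfy $\sum_i\nu_i=1$ and $\sum_{i>k}\nu_i\le1/(8d)$.

Its squared norm has the law of $\sum_i\nu_ig_i^2$ with independent standard normal $g_i$. The event $\max_{i\le k}g_i^2\le1/(4d)$ has probability at least $(3d^{1/2})^{-k}$. The independent event $\sum_{i>k}\nu_ig_i^2\le1/(4d)$ has probability at least $1/2$ by Markov's inequality. $\square$

\medskip
The next lemma is a version of the null consistency condition of Zhang and Zhang (2012).

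\begin{lem}\label{l4}
Let $p\ge3$, let $\X$ be fixed with $\max_j\|\X_j\|_2^2\le2T$, and let $\uu\sim N(\bm0,\sigma^2\bm I_T)$. With probability at least $1-2/p$, for all $\lambda\ge150\sigma(\log p/T)^{1/2}$ and all $\w\in\mathbb R^p$,
\[
T^{-1}\uu^\top\X\w\le(2T)^{-1}\|\X\w\|_2^2+\frac1{32}\sum_j\min(\lambda^2,\lambda|w_j|).
\]
\end{lem}

\pf{Proof}
We use $P(\chi_k^2>2k+3x)\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1) with $x=2k\log p$. Apply it to the projection of $\uu$ on each set of $k$ columns, and sum over sets and over $k\ge1$. With probability at least $1-2/p$, every $\w$ satisfies
\[
T^{-1}\uu^\top\X\w\le\lambda_0\|\w\|_0^{1/2}T^{-1/2}\|\X\w\|_2,\qquad \lambda_0=\sigma(8\log p/T)^{1/2}\le\lambda/50.
\]
Given $\w$, keep the coordinates with $|w_j|\ge\lambda$. Replace each other coordinate independently by $\lambda\,\sgn(w_j)$ with probability $|w_j|/\lambda$, and by zero otherwise. The resulting $\tilde{\w}$ has mean $\w$ and expected support size $k=\sum_j\min(1,|w_j|/\lambda)$. Also, $\E\|\X\tilde{\w}\|_2^2\le\|\X\w\|_2^2+2T\lambda^2k$. Apply the last display to $\tilde{\w}$, average, and use the Cauchy--Schwarz inequality:
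\begin{align*}
T^{-1}\uu^\top\X\w&\le\lambda_0k^{1/2}\{T^{-1/2}\|\X\w\|_2+\lambda(2k)^{1/2}\}\\
&\le(2T)^{-1}\|\X\w\|_2^2+k(\lambda_0^2/2+2^{1/2}\lambda_0\lambda).
\end{align*}
The last bracket is at most $\lambda^2/32$. $\square$

\subsection{Proof of Theorem \ref{t3}}

{\it Step 1.} We construct the model. Let $\kappa=(\log T)^{1/5}$, $d=(\log T)^{1/2}$, and $G=\lfloor\frac12\log_2p\rfloor$. Let $n$ be the largest power of two not exceeding $T/(\kappa G^2)$, and put $s=Gn$. For large $T$,
\[
T\asymp\kappa sG\asymp\kappa s\log p,\qquad G\ge\log T,\qquad n\ge T^{1/4},\qquad sd\le T.
\]
Divide $A=\{1,\dots,s\}$ into $G$ groups of size $n$. Let $\bm O$ be the block-diagonal orthogonal matrix whose blocks are $n^{-1/2}$ times the Sylvester--Hadamard matrix. In each block, every column except the first has equally many positive and negative entries.

For $i\in A$, define the cycle
\[
\phi_{ti}=\zeta_{ti}\cos(\omega_it)+\zeta_{ti}'\sin(\omega_it),\qquad \omega_i=(i-1/2)\pi d/T,
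\]
where all $\zeta_{\cdot i}$ and $\zeta_{\cdot i}'$ are independent copies of the process in Lemma \ref{l3}. The cycle is stationary with unit variance. Its spectral density equals $T/(2\pi d)$ on $(i-1)\pi d/T<|\omega|\le i\pi d/T$ and is zero elsewhere. These bands are disjoint.

Let $\bm e_t\in\mathbb R^s$ and $\bm\varepsilon_t\in\mathbb R^{p-s}$ be standard Gaussian white noises. Let $u_t$ be i.i.d.\ $N(0,\sigma^2)$ with $\sigma=\min(1/2,c/150)$. All these processes are independent. For loading vectors $\bm\chi_j\in\{-1,1\}^s$ and $\theta=(d/T)^{1/2}$, set
\[
\x_{tA}=\tfrac12\bm O\bm e_t,\qquad x_{tj}=\tfrac12\{\theta\bm\chi_j^\top(\bm\phi_t-\bm e_t)+\varepsilon_{tj}\}\quad(j\in B).
\]
Take $\beta_{0j}=s^{-1/2}$ on $A$ and $\beta_{0j}=0$ on $B$.

The target and the relevant predictors are white noises with variance at most $1/2$. Since the bands are disjoint, $2\pi$ times the spectral density of an irrelevant predictor is at most $(1+\theta^2s+1)/4\le1$. For any $\vv$, put $\w=\theta\sum_{j\in B}v_j\bm\chi_j$. Then
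\begin{align}\label{xv}
2\x_t^\top\vv=(\bm O^\top\vv_A-\w)^\top\bm e_t+\w^\top\bm\phi_t+\vv_B^\top\bm\varepsilon_t.
\end{align}
Therefore $4\|\vv\|_\Sigma^2=\|\bm O^\top\vv_A-\w\|_2^2+\|\w\|_2^2+\|\vv_B\|_2^2\ge\|\vv\|_2^2/2$, and $\gamma\ge1/8$.

All this holds for every choice of loadings. We now draw their entries as independent symmetric signs, independently of the processes. We show that (a) and (b) hold with joint probability tending to one. Fubini's theorem then supplies, for each $T$, nonrandom loadings with at least the same probability.

{\it Step 2.} We find a direction with small sample variance. Let $\bm\Phi_i=(\phi_{ti})_{t\le T}$. Since $\phi_{ti}^2\le\zeta_{ti}^2+\zeta_{ti}'^2$, Lemma \ref{l3} gives
\[
P(\|\bm\Phi_i\|_2^2\le T/d)\ge\exp\{-O((\log T)^{3/4}\log\log T)\}\ge T^{-1/8}.
\]
In each group, choose the index with the smallest $\|\bm\Phi_i\|_2$ among all but the first. Call the chosen set $I$. With probability at least $1-G\exp\{-(n-1)T^{-1/8}\}\to1$, every $i\in I$ has $\|\bm\Phi_i\|_2^2\le T/d$.

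Given $I$, the number of $j\in B$ with $\chi_{ji}=1$ for all $i\in I$ is binomial with mean $(p-s)2^{-G}\ge T^{3/2}/2$. It exceeds $m=s/8$ with probability tending to one. Let $\mathcal E$ be the intersection of these two events. On $\mathcal E$, let $J$ consist of the first $m$ such indices, and define
\[
\w^*=G^{-1/2}\bm1_I,\qquad \vv_A=\bm O\w^*,\qquad \vv_B=(m\theta G^{1/2})^{-1}\bm1_J.
\]
The entries of $\vv_A$ are $\pm s^{-1/2}$, and exactly half of them are negative. Moreover,
\[
\|\vv\|_0=\frac{9s}8,\qquad \|\vv_A\|_1^2=s,\qquad \|\vv_B\|_1^2=\frac T{dG}=o(s),\qquad \|\vv_B\|_2^2=\frac T{mdG}\asymp\frac\kappa d.
\]
For this $\vv$ we have $\w=\w^*+\w'$, where $\w'$ vanishes on $I$ and $w_i'=(mG^{1/2})^{-1}\sum_{j\in J}\chi_{ji}$ for $i\notin I$. By (\ref{xv}),
\[
2\x_t^\top\vv=\w^{*\top}\bm\phi_t+\w'^\top(\bm\phi_t-\bm e_t)+\vv_B^\top\bm\varepsilon_t.
\]
We bound the expected sample mean square of each term on $\mathcal E$.
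\begin{itemize}
\item Given their norms and the loadings, the vectors $\bm\Phi_i$ are independent and symmetric. The cross terms have mean zero, so the first term contributes at most $1/d$.
\item Given the processes and the loadings on $I$, the $w_i'$, $i\notin I$, are independent with mean zero and variance $1/(mG)$. The second term contributes at most $2s/(mG)=16/G$.
\item The noise $\bm\varepsilon_t$ is independent of $\vv_B$, so the third term contributes $O(\kappa/d)$.
\end{itemize}
Hence $T^{-1}\|\X\vv\|_2^2=O_p((\log T)^{-3/10})$. Since $\uu$ is independent of $(\X,\vv)$, we also have $T^{-1}\uu^\top\X\vv=O_p(T^{-1/2})$. Thus, with probability tending to one,
\begin{align}\label{quiet}
T^{-1}\|\X\vv\|_2^2+T^{-1}|\uu^\top\X\vv|\le(\log T)^{-1/4}.
\end{align}
This proves (a).

{\it Step 3.} Now let $p_\lambda$ denote any of the penalties in (b). Each vanishes at zero and satisfies $p_\lambda(v)\ge\frac12\min(\lambda^2,\lambda v)$. Each equals its maximum $\bar p\ge\lambda^2/2$ on $[a\lambda,\infty)$. The vector $\bb_0+\vv$ has only $s/2+s/8$ nonzero entries. It is therefore feasible, and (\ref{quiet}) gives
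\begin{align}\label{up}
Q_T(\tilde{\bb})-(2T)^{-1}\|\uu\|_2^2\le(5/8)s\bar p+(\log T)^{-1/4}.
\end{align}
Since $\log p=o(T)$, Lemma \ref{l1} shows that $\max_j\|\X_j\|_2^2\le2T$ with probability tending to one. Apply Lemma \ref{l4}, conditionally on $\X$, to $\tilde{\bb}-\bb_0$. On $B$, the penalty dominates the terms of the sum in that lemma. On $A$, each term is at most $\lambda^2/32$. If $s'$ is the number of $j\in A$ with $|\tilde\beta_j|\ge a\lambda$, it follows that
\begin{align}\label{down}
Q_T(\tilde{\bb})-(2T)^{-1}\|\uu\|_2^2\ge s'\bar p-s\lambda^2/32\ge(s'-s/16)\bar p.
\end{align}
We have $s\bar p\ge c^2s\log p/(2T)\asymp(\log T)^{-1/5}$. So (\ref{up}) and (\ref{down}) imply $s'\le\{11/16+o(1)\}s\le3s/4$, uniformly in $\lambda$. At least $s/4$ relevant coordinates thus satisfy $|\tilde\beta_j|<a\lambda\le s^{-1/2}/2$. Each contributes at least $1/(4s)$ to $\|\tilde{\bb}-\bb_0\|_2^2$. Together with $\gamma\ge1/8$, this proves (b). $\square$

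\subsection{Related works}

Oracle inequalities for dependent data have been derived by Kock and Callot (2015), Basu and Michailidis (2015), Wong et al.\ (2020), Babii et al.\ (2022), and Adamek et al.\ (2023). They verify a sample eigenvalue condition, either from joint restrictions on the predictor process or from entrywise convergence of the Gram matrix. The second method leads to the quadratic sample size. Several of these papers cover heavy tails and nonlinear dynamics, which we do not.

In compressed sensing, Krahmer et al.\ (2014) proved restricted isometry for random convolutions, which are pure lag designs, with a sample size linear in $s$ up to additional logarithms. For subsampled Hadamard matrices, B{\l}asiok et al.\ (2019) showed that an additional logarithm is necessary, and Burstein et al.\ (2026) obtained a matching upper bound. Theorem \ref{t3}(a) is in the spirit of that lower bound, though the construction is different. Cand\`es and Plan (2011) showed, for independent rows, that a fixed signal can be recovered without restricted isometry. Gerchinovitz (2013) gave sparse regret bounds for arbitrary sequences by exponential weighting. That method has no known polynomial-time implementation in general, and it does not bound the coefficient error.

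The principle that a stable estimator generalizes is due to Bousquet and Elisseeff (2002), among others. Mohri and Rostamizadeh (2010) extended it to mixing sequences. Entropy penalties for sparse estimation were studied by Koltchinskii (2009), and the side constraint follows Loh and Wainwright (2015). The use of the first-order condition to obtain leading constant one follows Koltchinskii et al.\ (2011). For Gaussian innovations, (\ref{iso}) is the isometry formula for the Skorokhod integral, which Bellec and Zhang (2021) developed as a statistical tool. Bellec (2023) used related identities for out-of-sample error with independent Gaussian rows. The new steps here are to bound the Stein remainder by the memory of individual series, and to absorb it through the curvature of the penalty. Averaging over estimation windows appears in Pesaran and Timmermann (2007), and Han et al.\ (2023) use the same shift argument as in Theorem \ref{t2}(b).

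\section*{References}
\begin{small}
\begin{description}\setlength{\itemsep}{0pt}
\item Adamek, R., S. Smeekes, and I. Wilms (2023). Lasso inference for high-dimensional time series. {\it J. Econometrics} 235.
\item Babii, A., E. Ghysels, and J. Striaukas (2022). Machine learning time series regressions with an application to nowcasting. {\it J. Bus. Econom. Statist.} 40.
\item Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. {\it Ann. Statist.} 43.
\item Bellec, P. C. (2023). Out-of-sample error estimation for M-estimators with convex penalty. {\it Inf. Inference} 12.
\item Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. {\it Ann. Statist.} 49.
\item B{\l}asiok, J., P. Lopatto, K. Luh, J. Marcinek, and S. Rao (2019). An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. {\it Proc. FOCS}.
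\item Bousquet, O. and A. Elisseeff (2002). Stability and generalization. {\it J. Mach. Learn. Res.} 2.
\item Burstein, W., A. Iosevich, and B. Krause (2026). Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.
\item Cacoullos, T. (1982). On upper and lower bounds for the variance of a function of a random variable. {\it Ann. Probab.} 10.
\item Cand\`es, E. J. and Y. Plan (2011). A probabilistic and RIPless theory of compressed sensing. {\it IEEE Trans. Inform. Theory} 57.
\item Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\it J. Amer. Statist. Assoc.} 96.
\item Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. {\it J. Mach. Learn. Res.} 14.
\item Han, Y., S. Jana, and Y. Wu (2023). Optimal prediction of Markov chains with and without spectral gap. {\it IEEE Trans. Inform. Theory} 69.
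\item Kock, A. B. and L. Callot (2015). Oracle inequalities for high dimensional vector autoregressions. {\it J. Econometrics} 186.
\item Koltchinskii, V. (2009). Sparse recovery in convex hulls via entropy penalization. {\it Ann. Statist.} 37.
\item Koltchinskii, V., K. Lounici, and A. B. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. {\it Ann. Statist.} 39.
\item Krahmer, F., S. Mendelson, and H. Rauhut (2014). Suprema of chaos processes and the restricted isometry property. {\it Comm. Pure Appl. Math.} 67.
\item Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.} 28.
\item Loh, P.-L. and M. J. Wainwright (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. {\it J. Mach. Learn. Res.} 16.
\item Massart, P. (2007). {\it Concentration Inequalities and Model Selection}. Springer.
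\item Mohri, M. and A. Rostamizadeh (2010). Stability bounds for stationary $\varphi$-mixing and $\beta$-mixing processes. {\it J. Mach. Learn. Res.} 11.
\item Pesaran, M. H. and A. Timmermann (2007). Selection of estimation window in the presence of breaks. {\it J. Econometrics} 137.
\item Raskutti, G., M. J. Wainwright, and B. Yu (2010). Restricted eigenvalue properties for correlated Gaussian designs. {\it J. Mach. Learn. Res.} 11.
\item Raskutti, G., M. J. Wainwright, and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. {\it IEEE Trans. Inform. Theory} 57.
\item Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. {\it Electron. Commun. Probab.} 18.
\item Uematsu, Y. and S. Tanaka (2017). Macroeconomic forecasting and variable selection with a very large number of predictors: A penalized regression approach. arXiv:1508.04217, version of March 2017.
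\item Wong, K. C., Z. Li, and A. Tewari (2020). Lasso guarantees for $\beta$-mixing heavy-tailed time series. {\it Ann. Statist.} 48.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. {\it Ann. Statist.} 38.
\item Zhang, C.-H. and T. Zhang (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. {\it Statist. Sci.} 27.
\end{description}
\end{small}

\end{document}
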